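# Monte Carlo testing with an approximate posterior: efficiency determines the Type-I error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior predictive p-values are valid up to a factor of 2, because their Monte Carlo copies come from a forward–backward sampler. In practice the posterior is often replaced by a variational approximation, a posterior given a summary statistic, or a point estimate. We ask what then becomes of the factor of 2.

In regular parametric models, we show that the limiting prior-averaged Type-I error, maximized over all test statistics, is governed by a single efficiency index $e\in(0,1]$. If the approximation is centered at an efficient estimator, then $e=1$ and the worst case is exactly $2\alpha$, in every dimension and however wrong the spread. Otherwise no constant factor suffices, and the worst case has order $\alpha^e\log^{e-1/2}(1/\alpha)$. For the parametric bootstrap, $e$ is the asymptotic relative efficiency of the plug-in estimator. We identify the worst-case curve exactly for $e\le1/2$ and $e=1$. For intermediate $e$, we identify it within a factor of $3/2$ at every level, and with the exact leading constant as $\alpha\to0$. The upper bounds follow from a non-asymptotic extension of the forward–backward guarantee.

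## 1 Introduction

Let $X$ be the data, and let $T$ be a real-valued statistic chosen in advance. A Monte Carlo test draws copies $X_1,\dots,X_m$ independently from a kernel $P(\cdot\mid X)$ and ranks $T(X)$ among them. The resulting p-value, and its limit as $m\to\infty$, are
$$p_m=\frac{1+\sum_{i=1}^m\mathbf 1\{T(X_i)\ge T(X)\}}{m+1},\qquad p_\infty=\mathbb P\{T(X')\ge T(X)\mid X\},$$
where $X'$ denotes a single copy.

Barber and Ramdas (2026) call $P$ a *forward–backward* kernel if, under the null, $X$ and $X'$ are conditionally i.i.d. given some latent variable. They prove that then $\mathbb P\{p_m\le\alpha\}\le2\alpha$ for every $T$ and $m$. A leading example is the posterior predictive check of Meng (1994), where the latent variable is the parameter.

### 1.1 Using an approximate posterior for inference

Suppose $X=(\xi_1,\dots,\xi_n)$ is an i.i.d. sample from $P_\theta$, and each copy is generated by
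$$\theta'\sim\Pi_n(\cdot\mid X),\qquad X'\sim P_{\theta'}^n.\tag{1}$$
The argument above needs $\Pi_n$ to be the exact posterior. It does not cover variational Bayes, tempered posteriors, approximate Bayesian computation (ABC), or the parametric bootstrap, in which $\Pi_n$ is a point mass. These samplers typically stay a fixed total variation distance from the exact one as $n\to\infty$, so a perturbation bound leaves an additive error that does not vanish. We therefore ask:

> *Which errors in the posterior preserve the factor of 2, and what replaces it when it fails?*

#### 1.1.1 The mean and the median

Take $P_\theta=\mathcal N(\theta,1)$, and draw $\theta$ from any prior with a density. Consider two bootstrap tests, which simulate from $P^n_{\hat\theta}$ with $\hat\theta$ the sample mean or the sample median. Both ignore posterior uncertainty entirely.

We will see that, for large $n$, the first has the same worst-case Type-I error as the exact posterior predictive check, namely $2\alpha$. The second can reject with probability about $0.26$ at $\alpha=0.05$, and about $0.024$ at $\alpha=0.001$.

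### 1.2 Our contributions

We introduce a one-parameter relaxation of the forward–backward condition and prove a finite-sample Type-I error bound under it (Theorem 1). We then show that samplers of the form (1) satisfy this condition in the local limit, and we construct statistics attaining the resulting curve (Theorem 2). No smoothness or limiting distribution is required of the statistic. In particular, the factor of 2 characterizes asymptotic efficiency (Corollary 3).

## 2 Theoretical guarantees

Let $\Phi$ be the standard normal distribution function. For standard normal $\eta_1,\eta_2$ with correlation $\gamma$, write
$$\Gamma_\gamma(v,w)=\mathbb P\{\Phi(\eta_1)\le v,\ \Phi(\eta_2)\le w\}.$$
For $e\in(0,1]$ and $\alpha\le1/2$, define $L_e(\alpha)$ as the solution $v\in[0,1]$ of
$$\Gamma_{2e-1}(v,v)=2\alpha,\tag{2}$$
and set $L_e(\alpha)=1$ for $\alpha>1/2$. The function $L_e$ is continuous, nondecreasing and concave (see Section 4.1). It satisfies
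$$L_1(\alpha)=2\alpha,\qquad L_{1/2}(\alpha)=\sqrt{2\alpha},\qquad L_e(\alpha)\asymp\alpha^e\log^{e-1/2}(1/\alpha),\tag{3}$$
where the identities hold for $\alpha\le1/2$, and the last relation holds for fixed $e<1$ as $\alpha\to0$. Finally, let
$$c_e=\begin{cases}3/2,&1/2<e<1,\\ 1,&\text{otherwise.}\end{cases}$$

### 2.1 A guarantee under a relaxed forward–backward condition

All spaces are assumed to be standard Borel. We need one way of measuring dependence. For $r\in[0,1)$, say that $D_1$ and $D_2$ are *$r$-linked given $D_0$* if
$$\mathbb P\{E\cap F\mid D_0\}\ge\Gamma_{-\sqrt r}\big(\mathbb P\{E\mid D_0\},\mathbb P\{F\mid D_0\}\big)$$
almost surely, for all events $E\in\sigma(D_0,D_1)$ and $F\in\sigma(D_0,D_2)$. For $r=0$ this is conditional independence. In general, it allows as much dependence as a Gaussian pair with squared correlation $r$.

Let $X\sim Q_0$ and $X'\mid X\sim P(\cdot\mid X)$. Assume that $X'\sim Q_0$, and that $P(\cdot\mid x)$ depends on $x$ only through a summary $s(x)$. Write $S=s(X)$ and $S'=s(X')$. We say that $P$ has *index $e$* if $S,S'$ are conditionally i.i.d. given some random variable $Y$, and the relevant one of the following holds.

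- **(A)** If $e>1/2$: $S$ and $X'$ are independent given $Y$, and $X'$ and $Y$ are $(2-2e)$-linked given $S'$.
- **(B)** If $e\le1/2$: $X'$ and $S$ are $(1-2e)$-linked given $(Y,S')$.

Thus only the summaries need a forward–backward structure, while $T$ may use all of the data. The index limits how much the rest of the data can reveal.

**Theorem 1.** *Let $P$ have index $e$, and let $X\sim Q_0$. For every statistic $T$ and every $m\le\infty$,*
$$\mathbb P\{p_m\le\alpha\}\le c_eL_e(\alpha)\quad\text{for all }\alpha\in[0,1].$$
*For $m=\infty$, the constant $c_e$ may be replaced by $1+\varepsilon_e(\alpha)$, where $\varepsilon_e(\alpha)$ depends only on $(e,\alpha)$ and tends to $0$ as $\alpha\to0$.*

Every forward–backward kernel has index 1, as we see by taking $s(x)=x$. Theorem 1 therefore contains the factor-of-2 theorem of Barber and Ramdas.

### 2.2 The worst case in regular parametric models

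We return to the sampler (1), with $\theta$ in an open set $\Theta\subseteq\mathbb R^d$. We assume the following at every $\theta$, with limits taken under $P^n_\theta$.

- **(R1) Model.** The model is differentiable in quadratic mean, with score $\dot\ell_\theta$ and invertible Fisher information $J_\theta$. Some estimator $\tilde\theta_n$ is efficient:
$$\sqrt n(\tilde\theta_n-\theta)=n^{-1/2}\textstyle\sum_iJ_\theta^{-1}\dot\ell_\theta(\xi_i)+o_P(1).$$
- **(R2) Center.** An estimator $\hat\theta_n$ is regular and asymptotically linear:
$$\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\textstyle\sum_i\psi_\theta(\xi_i)+o_P(1),$$
where $\psi_\theta$ has mean zero and covariance $V_\theta$, and $\mathbb E[\psi_\theta\dot\ell_\theta^\top]=I_d$.
- **(R3) Spread.** The conditional law of $\sqrt n(\theta'-\hat\theta_n)$ given $X$ converges weakly, in probability, to $\mathcal N(0,\Lambda_\theta)$. The matrix $\Lambda_\theta$ may be singular or zero.

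We also assume that $J_\theta,V_\theta,\Lambda_\theta$ are continuous in $\theta$. Since $V_\theta\succeq J_\theta^{-1}$, the *efficiency index*
$$e(\theta)=\min_{b\ne0}\frac{b^\top(J_\theta^{-1}+\Lambda_\theta)b}{b^\top(V_\theta+\Lambda_\theta)b}\tag{4}$$
lies in $(0,1]$. It equals 1 exactly when $V_\theta=J_\theta^{-1}$.

Let $\nu$ be any distribution on $\Theta$ with a Lebesgue density. It need not be the prior used to build $\Pi_n$. Define
$$\mathrm{Err}_{n,m}(\alpha)=\sup_T\int\mathbb P_\theta\{p_m\le\alpha\}\,\nu(d\theta),$$
where the supremum is over all measurable functions of the sample.

**Theorem 2.** *Under these assumptions, the following hold for $\alpha\in(0,1/2)$.*

*(a) For every $m\le\infty$,*
$$\limsup_{n\to\infty}\mathrm{Err}_{n,m}(\alpha)\le\int c_{e(\theta)}L_{e(\theta)}(\alpha)\,\nu(d\theta).$$

*(b) For $m=\infty$,*
$$\liminf_{n\to\infty}\mathrm{Err}_{n,\infty}(\alpha)\ge\int L_{e(\theta)}(\alpha)\,\nu(d\theta).$$

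*(c) If $e(\theta)\equiv e$, then $\limsup_n\mathrm{Err}_{n,\infty}(\alpha)/L_e(\alpha)\to1$ as $\alpha\to0$.*

The bounds do not depend on the dimension $d$, and the lower bound holds in every model satisfying the assumptions.

**Corollary 3.** *The following are equivalent.*

1. *$V_\theta=J_\theta^{-1}$ for $\nu$-almost every $\theta$.*
2. *$\mathrm{Err}_{n,\infty}(\alpha)\to2\alpha$ for every $\alpha\in(0,1/2)$.*
3. *For some finite $K$, $\limsup_n\mathrm{Err}_{n,\infty}(\alpha)\le K\alpha$ for every $\alpha\in(0,1/2)$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If statement 1 fails, then by (3), $L_{e(\theta)}(\alpha)/\alpha\to\infty$ as $\alpha\to0$ on a set of positive $\nu$-measure. Theorem 2(b) and Fatou's lemma then rule out statement 3. ∎

**An explanation of the example in Section 1.1.1.** When we bootstrap from the sample mean, the mean moves by a $\mathcal N(0,1/n)$ step. This is the same as two $\mathcal N(0,1/(2n))$ steps, so the sampler is approximately forward–backward. Its latent variable is the halfway point, and not $\theta$.

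When we bootstrap from the median, the mean also moves by the observed difference between median and mean. A test statistic can see this difference, and so can predict which way the copies will move.

## 3 Applications

### 3.1 Variational and tempered posteriors

Under standard conditions, mean-field variational posteriors and tempered posteriors are asymptotically normal around an efficient estimator, though generally with the wrong covariance (Wang and Blei, 2019; Avella Medina et al., 2022). In that case $e\equiv1$, and the limiting worst-case error is exactly $2\alpha$. For this guarantee, underestimating or overestimating the posterior covariance costs nothing.

### 3.2 The parametric bootstrap

Here $\Lambda_\theta=0$, so $e(\theta)$ is the asymptotic relative efficiency of $\hat\theta_n$ in its worst direction,
$$\mathrm{eff}(\theta)=\min_{b\neq0}\frac{b^\top J_\theta^{-1}b}{b^\top V_\theta b}.$$
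For the median in the normal model, $e=2/\pi$, and solving (2) gives the numbers in Section 1.1.1. For the mean in the Laplace location model, $e=1/2$, so the limiting worst-case error is exactly $\sqrt{2\alpha}$.

There is also a statement involving no prior. For any sequence of statistics,
$$\liminf_n\mathbb P_\theta\{p_m\le\alpha\}\le c_{e(\theta)}L_{e(\theta)}(\alpha)\quad\text{for Lebesgue-almost every }\theta.$$
Otherwise, taking $\nu$ supported on the exceptional set would contradict Theorem 2(a), by Fatou's lemma.

### 3.3 Approximate Bayesian computation

With a sufficiently small tolerance, ABC targets the posterior given a summary. When that summary is an estimator $\hat\theta_n$, this posterior is, under regularity conditions, approximately $\mathcal N(\hat\theta_n,V_\theta/n)$ (Frazier et al., 2018). Then $\Lambda_\theta=V_\theta$, and (4) gives
$$e(\theta)=\frac{1+\mathrm{eff}(\theta)}2.$$
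The credible sets have correct asymptotic coverage. Nevertheless, the predictive check loses every constant-factor guarantee once the summary is inefficient. By (4), widening the posterior further moves $e$ toward 1, but only correcting the center makes it equal to 1.

## 4 Proofs of main results

For each upper bound, we treat $m=\infty$ first and then pass to finite $m$.

### 4.1 Preliminaries

#### 4.1.1 Gaussian quadrant probabilities

For $|\gamma|<1$, conditioning on $\eta_2$ gives
$$\partial_w\Gamma_\gamma(v,w)=\Phi\left(\frac{\Phi^{-1}(v)-\gamma\Phi^{-1}(w)}{\sqrt{1-\gamma^2}}\right).\tag{5}$$
Hence, in each argument, $\Gamma_\gamma$ is nondecreasing and vanishes at 0. It is concave in each argument if $\gamma\ge0$, and convex if $\gamma\le0$.

With $\sigma^2=(1-e)/e$, equation (5) also gives
$$a_e(v):=\tfrac12\Gamma_{2e-1}(v,v)=\int_0^v\Phi\big(\sigma\Phi^{-1}(t)\big)\,dt,\tag{6}$$
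and this holds for $e=1$ as well. So $a_e$ is convex and strictly increasing, and its inverse $L_e$ is concave. For $e<1$ and $v=\Phi(-u)$ with $u\to\infty$, Mills' ratio gives
$$v\asymp u^{-1}\exp(-u^2/2),\qquad a_e(v)\asymp u^{-2}\exp\big(-u^2/(2e)\big).$$
This proves the rate in (3).

We use the noise stability theorem of Borell (1985); see also Mossel and Neeman (2015). It states that if $G,G'$ are standard Gaussian vectors with cross-covariance $\varrho I_d$, where $0\le\varrho<1$, then
$$\mathbb P\{G\in E,\ G'\in F\}\le\Gamma_\varrho\big(\mathbb P\{G\in E\},\mathbb P\{G'\in F\}\big)$$
for all Borel sets $E,F$. We need it in the following form.

**Fact 4.** *Let $(G_j,G_j')$, $j\le d$, be independent bivariate normal pairs, possibly degenerate, with squared correlations at most $r<1$. For all measurable $f,g$ with values in $[0,1]$,*
$$\mathbb E[f(G)g(G')]\ge\Gamma_{-\sqrt r}\big(\mathbb Ef(G),\mathbb Eg(G')\big).$$

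To deduce this, first replace $F$ by its complement. Next pass from sets to functions, randomizing $f$ and $g$ with one extra coordinate each. Finally, obtain smaller or negative correlations by applying independent noise and sign changes to the coordinates of $G'$, and absorb these into $g$.

#### 4.1.2 A Gaussian sampler with index $e$

The next lemma describes the local limit of (1). We place it on a torus so that the flat prior is proper.

**Lemma 5.** *Let $C\succ0$ and $\Sigma\succeq0$, and put $e=\min_{b\ne0}b^\top Cb/b^\top(C+\Sigma)b$. Let $Z$ be uniform on $\mathbb R^d/(2M\mathbb Z)^d$, let $W,W'\sim\mathcal N(0,\Sigma)$ and $N\sim\mathcal N(0,C)$, and let $U,U'\sim\mathrm{Unif}[0,1]$, all independent. Then the kernel taking*
$$X=(Z,W,U)\quad\text{to}\quad X'=(Z+W+N,\,W',\,U')$$
*has index $e$.*

*Proof.* A linear change of coordinates only changes the lattice defining the torus. So we may assume $C=I_d$ and $\Sigma=\mathrm{diag}(t_1,\dots,t_d)$, with $\max_jt_j=(1-e)/e$. Take the summary $S=Z+W$. Using independent Brownian motions $B_j$, write
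$$N_j=B_j(1),\qquad W_j'=B_j(1+t_j)-B_j(1).$$
Split each path at its midpoint $\tau_j=(1+t_j)/2$, and define
$$A_j=B_j(\tau_j),\qquad A_j'=B_j(2\tau_j)-B_j(\tau_j),\qquad Y=S+A.$$
Since $S$ is uniform and independent of $B$, the same is true of each of $Y$, $S'$ and $S+N$. In particular, $X'$ has the law of $X$, and $S=Y-A$ and $S'=Y+A'$ are i.i.d. given $Y$. Note also that $X'=(S'-W',W',U')$.

Suppose $e>1/2$. Then every $\tau_j<1$, so $X'$ is a function of $Y$, $U'$ and the increments after the midpoints. Thus $S$ and $X'$ are independent given $Y$. Given $S'$, the copy $X'$ is a function of $(W',U')$, and $Y$ is a function of $A'$. The squared correlation of $W_j'$ and $A_j'$ is $t_j/\tau_j\le2-2e$. Fact 4 now gives (A).

Suppose $e\le1/2$, and condition on $(Y,A')$. Then $X'$ is a function of $(W',U')$, and $S$ is a function of $A$. If $t_j\le1$, then $W_j'$ and $A_j$ are conditionally independent. If $t_j>1$, then $W_j'=A_j'+B_j(\tau_j)-B_j(1)$, whose conditional squared correlation with $A_j$ is $(\tau_j-1)/\tau_j\le1-2e$.

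Fact 4 therefore gives the inequality required in (B), but conditionally on $(Y,A')$. For $F\in\sigma(S,Y,S')$, the probability $\mathbb P\{F\mid Y,A'\}$ depends only on $(Y,S')$. Since $\Gamma_{-\sqrt r}$ is convex in its first argument, Jensen's inequality gives (B). ∎

#### 4.1.3 Local approximation

Fix $\theta$ and drop it from the subscripts. Put $\Sigma=V-J^{-1}$ and $C=J^{-1}+\Lambda$, so that the index in Lemma 5 equals (4). The next lemma is a consequence of local asymptotic normality, and is proved in Appendix A.1.

**Lemma 6.** *For each $n$ there are laws $\tilde P_h$, $h\in\mathbb R^d$, for a triple $(X,Z,W)$, with the following properties. The limits are uniform for $h$ in bounded sets.*

*(i) Under $\tilde P_h$, the vectors $Z\sim\mathcal N(h,J^{-1})$ and $W\sim\mathcal N(0,\Sigma)$ are independent, and the law of $X$ given $(Z,W)$ does not depend on $h$.*

*(ii) The marginal law $\tilde P_h^X$ of $X$ satisfies $\mathrm d_{\rm TV}(\tilde P^X_h,P^n_{\theta+h/\sqrt n})\to0$.*

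*(iii) Under $\tilde P_h$, we have $\sqrt n(\tilde\theta_n-\theta)=Z+o_P(1)$ and $\sqrt n(\hat\theta_n-\theta)=Z+W+o_P(1)$. Moreover, the kernel $P$ of (1) satisfies*
$$\mathrm d_{\rm TV}\Big(P(\cdot\mid X),\ \int\tilde P^X_{h'}\,\mathcal N(dh';Z+W,\Lambda)\Big)=o_P(1).$$

### 4.2 Proof of Theorem 1

**Infinite case.** It suffices to bound $\mathbb P\{p_\infty<\alpha\}$ for $\alpha\in(0,1/2)$. The non-strict bound then follows from continuity of $L_e$. For the refinement as $\alpha\to0$, we apply the strict bound at level $\alpha+\alpha^2$ and use concavity.

Define the critical value, the rejection set and its probability by
$$q(s)=\inf\{t:\mathbb P\{T(X')>t\mid S=s\}\le\alpha\},\qquad\mathcal R=\{x:T(x)>q(s(x))\},\qquad\mu=Q_0(\mathcal R).$$
If $T(X)\le q(S)$, then $p_\infty\ge\alpha$. It is therefore enough to bound $\mu$. If $X'\in\mathcal R$ and $q(S)\le q(S')$, then $T(X')>q(S)$. Hence
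$$\mathbb P\{X'\in\mathcal R,\ q(S)\le q(S')\mid S\}\le\alpha.\tag{7}$$
Write $R(y,s)=\mathbb P\{X'\in\mathcal R\mid Y=y,S'=s\}$ and $R'=R(Y,S')$. Since $X'\sim Q_0$, we have $\mathbb ER'=\mu$.

*Step 1: the case $e\le1/2$.* Put $r=1-2e$. Since $S,S'$ are i.i.d. given $Y$, the variable $\mathbb P\{q(S)\le q(S')\mid Y,S'\}$ is superuniform. On an extended probability space it is therefore at least $\Phi(\zeta)$, for some standard normal $\zeta$. Let $\eta$ be standard normal and independent of everything else. By (7), (B) and (5),
$$\alpha\ge\mathbb E\,\Gamma_{-\sqrt r}\big(R',\Phi(\zeta)\big)=\mathbb E\left[\mathbf 1\{\Phi(\eta)\le R'\}\ \Phi\Big(\frac{\zeta+\sqrt r\,\eta}{\sqrt{1-r}}\Big)\right].$$
The event in the indicator has probability $\mu$. The last argument of $\Phi$ is centered normal with variance $(1+r)/(1-r)=\sigma^2$.

The integral of a random variable over an event of probability $\mu$ is at least the integral of its quantile function over $[0,\mu]$. By (6), this gives $\alpha\ge a_e(\mu)$, that is, $\mu\le L_e(\alpha)$.

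*Step 2: a weighted inequality for $e>1/2$.* Put $r=2-2e$ and $v=L_e(\alpha)$. Let $\lambda\ge0$ be a bounded function of the summary, to be chosen later. Multiply (7) by $\lambda(S)$, use the conditional independence in (A), and average with the version in which $S$ and $S'$ are exchanged. This gives
$$\alpha\,\mathbb E\lambda(S)\ge\mathbb E\big[\lambda(S)R(Y,S')\mathbf 1\{q(S)\le q(S')\}\big]\ge\tfrac12\,\mathbb E\min\{\lambda(S)R(Y,S'),\ \lambda(S')R(Y,S)\}.$$
Let $f_t(y,s)=\lambda(s)\mathbf 1\{R(y,s)>t\lambda(s)\}$. The minimum above equals $\int_0^\infty f_t(Y,S)f_t(Y,S')\,dt$. Conditioning on $Y$ and applying Jensen's inequality, we obtain
$$\alpha\,\mathbb E\lambda(S')\ge\tfrac12\int_0^\infty g(t)^2\,dt,\qquad g(t)=\mathbb Ef_t(Y,S').\tag{8}$$

We next compare $g$ with a Gaussian profile. Let $\zeta,\zeta',\chi$ be independent standard normals, independent of everything else. For $w\in[0,1]$, set
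$$\Xi_w=\Phi\Big(\frac{\Phi^{-1}(w)+\sqrt r\,\zeta}{\sqrt{1-r}}\Big),$$
and define $\Xi_w'$ in the same way from $\zeta'$. The variables
$$\eta_1=\sqrt{1-r}\,\chi-\sqrt r\,\zeta,\qquad\eta_2=\sqrt{1-r}\,\chi-\sqrt r\,\zeta'$$
have correlation $2e-1$, and
$$\min(\Xi_v,\Xi'_w)=\mathbb P\{\Phi(\eta_1)\le v,\ \Phi(\eta_2)\le w\mid\zeta,\zeta'\}.\tag{9}$$
In particular, $g_0(t)=\mathbb P\{\Xi_v>t\}$ satisfies $\int g_0^2=\mathbb E\min(\Xi_v,\Xi_v')=2\alpha$. We also have $\int gg_0=\mathbb E\min\{R',\lambda(S')\Xi_v\}$. Substituting $\frac12g^2\ge gg_0-\frac12g_0^2$ into (8) yields
$$\mathbb E\big[\min\{R',\lambda(S')\Xi_v\}-\alpha\lambda(S')\big]\le\alpha.\tag{10}$$

By (5), $\Gamma_{-\sqrt r}(w,\cdot)$ is the integrated quantile function of $\Xi'_w$. Therefore, for $k\ge0$,
$$\mathbb E\min(\Xi'_w,k)=\min_{b\in[0,1]}\big\{\Gamma_{-\sqrt r}(w,b)+k(1-b)\big\}.\tag{11}$$
Let $\rho=\mathbb P\{X'\in\mathcal R\mid S'\}$. Apply the linking condition in (A) to the events $\{X'\in\mathcal R\}$ and $\{R'\le k\}$. It shows that $\mathbb E[\min(R',k)\mid S']$ is at least the right side of (11) with $w=\rho$. This holds almost surely for all rational $k$, and hence for all $k$. Thus (10) implies
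$$\mathbb E\,\Psi\big(\rho,\lambda(S')\big)\le\alpha,\qquad\text{where }\Psi(w,\lambda)=\mathbb E\min(\Xi'_w,\lambda\Xi_v)-\alpha\lambda.\tag{12}$$

Finally, $\Gamma_{-\sqrt r}(\cdot,b)$ is convex and vanishes at 0. So (11) also gives
$$\Psi(yw,y\lambda)\ge y\,\Psi(w,\lambda)\quad\text{whenever }y\ge1\text{ and }yw\le1.\tag{13}$$

*Step 3: choosing the weight.* Write $x=\rho/v$, so that $\mathbb Ex=\mu/v$. We take $\lambda$ to be a function of $x$.

If $e=1$, then $\Xi_w=\Xi'_w=w$ and $v=2\alpha$. The choice $\lambda=x$ gives $\Psi=\alpha x$, and (12) gives $\mu\le v$.

If $1/2<e<1$, we use three ranges.

- For $x\ge1$, take $\lambda=x$. By (13) and (9), $\Psi\ge x\Psi(v,1)=\alpha x$.
- For $1/2\le x<1$, take $\lambda=1$. By (9) and concavity, $\Psi=\Gamma_{2e-1}(v,xv)-\alpha\ge\alpha(2x-1)$.
- For $x<1/2$, take $\lambda=0$, so that $\Psi=0$.

In every range $\Psi\ge\alpha(x-\frac12)$, so (12) gives $\mu\le\frac32v$.

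*Step 4: small levels.* Fix $e\in(1/2,1)$ and put $\kappa=1/e$. We need the following estimate, which is proved in Appendix A.2.

**Lemma 7.** *As $\alpha\to0$, we have $\Psi(xv,x^\kappa)\ge(1-o(1))\alpha x^\kappa$, uniformly for $x$ in compact subsets of $(0,\infty)$.*

Let $l(x)=1+\kappa(x-1)$ be the tangent to $x^\kappa$ at 1. It satisfies $l(x)\le\min(x^\kappa,\kappa x)$. Let $x_1=\kappa^{1/(\kappa-1)}$, and take
$$\lambda=\begin{cases}0,&x<1-e,\\ x^\kappa,&1-e\le x\le x_1,\\ \kappa x,&x>x_1.\end{cases}$$
We claim that $\Psi\ge(1-o(1))\alpha\,l(x)$, uniformly in $x$. In the first range, $l<0=\Psi$. In the second, the claim follows from Lemma 7. In the third, it follows from Lemma 7 at $x_1$ together with (13).

Since $l$ is affine, (12) gives $l(\mu/v)\le1+o(1)$. Thus $\mu\le(1+o(1))v$, with an error term depending only on $(e,\alpha)$.

**Finite case.** We may assume that $k=\lfloor\alpha(m+1)\rfloor$ lies in $\{1,\dots,m\}$. Given $X$, the number of copies with $T(X_i)\ge T(X)$ is $\mathrm{Binomial}(m,p_\infty)$. Let $\beta$ be the $k$th smallest of $m$ independent uniforms, drawn independently of $X$. Then
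$$\mathbb P\{p_m\le\alpha\}=\mathbb P\{p_\infty<\beta\},\qquad\mathbb E\beta=\frac k{m+1}\le\alpha.\tag{14}$$
By the infinite case and concavity, this probability is at most $c_e\mathbb EL_e(\beta)\le c_eL_e(\alpha)$. ∎

### 4.3 Proof of Theorem 2

**Upper bound, infinite case.** Fix any statistics $T_n$, and put $F_n(\theta)=\mathbb P_\theta\{p_\infty\le\alpha\}$, with $F_n=0$ outside $\Theta$. Let $h$ be uniform on $K=[-M,M)^d$. Since translation is continuous in $L^1$ and $\nu$ has a density,
$$\int F_n\,d\nu=\int\mathbb E_hF_n(\theta+h/\sqrt n)\,\nu(d\theta)+o(1).\tag{15}$$

Fix $\theta$ and $\delta>0$. By Lemma 6(i), we can realize $T_n(X)$ as $\tilde T(Z,W,U)$, where $U$ is an independent uniform and $\tilde T$ does not depend on $h$. Let $\tilde p$ be the limiting p-value of $\tilde T$ for the copy $(Z',W',U')$, where $Z'=Z+W+N$ and $N,W',U'$ are as in Lemma 5. Parts (ii) and (iii) of Lemma 6 give
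$$\mathbb E_hF_n(\theta+h/\sqrt n)\le\mathbb E_h\tilde P_h\{\tilde p\le\alpha+\delta\}+o(1).$$

Now reduce $Z$ and $Z'$ modulo $2M$, identifying the torus with $K$. After averaging over $h$, the reduced $Z$ is uniform, so we obtain the sampler of Lemma 5. Let $p^\circ$ be its p-value for the statistic $\tilde T$. On the event $\{Z\in K\}$,
$$|p^\circ-\tilde p|\le\mathbb P\{Z'\notin K\mid Z,W\}.$$
Markov's inequality and Theorem 1 therefore give
$$\limsup_n\mathbb E_hF_n(\theta+h/\sqrt n)\le c_{e(\theta)}L_{e(\theta)}(\alpha+2\delta)+\mathbb P\{Z\notin K\}+\delta^{-1}\mathbb P\{Z'\notin K\}.$$
The last two terms are bounded, do not depend on $n$, and vanish as $M\to\infty$. Apply the reverse Fatou lemma in (15), let $M\to\infty$, and then let $\delta\to0$. This proves (a) for $m=\infty$.

Using the refined constant of Theorem 1, with $2\delta=\alpha^2$, proves the upper bound in (c).

**Upper bound, finite case.** By (14), $\mathrm{Err}_{n,m}(\alpha)\le\mathbb E\,\mathrm{Err}_{n,\infty}(\beta)$. The bound just proved holds trivially at levels of $1/2$ or more. The reverse Fatou lemma and concavity now complete (a).

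**Lower bound.** Fix $\alpha'<\alpha$, $\epsilon>0$ and $\theta_0\in\Theta$. Let $b$ attain the minimum in (4) at $\theta_0$, and put $v=L_{e(\theta_0)}(\alpha')$. We use the statistic
$$T(x)=\exp\big(b^\top\hat\theta_n(x)\big)\,\mathbf 1\{x\in E_n\},$$
for a set $E_n$ chosen below. Write primes for estimators computed on the copy. For $X\in E_n$,
$$p_\infty=\mathbb P\{X'\in E_n,\ b^\top(\hat\theta_n'-\hat\theta_n)\ge0\mid X\}.$$
By Lemma 6, under any fixed $\theta$, the conditional law of
$$\big(\sqrt n(\hat\theta_n'-\tilde\theta_n'),\ \sqrt n(\hat\theta_n'-\hat\theta_n)\big)$$
converges weakly, in probability, to the law of $(W',N+W')$.

If $e(\theta_0)<1$, take
$$E_n=\{\sqrt n\,b^\top(\hat\theta_n-\tilde\theta_n)\le k\},\qquad k=(b^\top\Sigma_{\theta_0}b)^{1/2}\,\Phi^{-1}(v).$$
At $\theta=\theta_0$, we have $\mathbb P\{X\in E_n\}\to v$. On this event, by (6), $p_\infty$ converges in probability to
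$$\mathbb P\{b^\top W'\le k,\ b^\top(N+W')\ge0\}=\int_0^v\Phi\big(\sigma\Phi^{-1}(t)\big)\,dt=\alpha'.$$
With $b$ and $k$ held fixed, both limits are continuous in $\theta$ near $\theta_0$.

If $e(\theta_0)=1$, let $E_n$ be the set where the fractional part of $k\sqrt n\,b^\top\hat\theta_n$ is at most $v=2\alpha'$, for a large constant $k$. This restricts $\sqrt n\,b^\top\hat\theta_n$ to a periodic set with period $1/k$.

Under a normal law with variance bounded below, the intersection of a half-line with any translate of this periodic set has $v$ times the mass of the half-line, up to $O(1/k)$. The estimate passes to weakly convergent laws, because the set meets any bounded window in boundedly many intervals. So, for $\theta$ near $\theta_0$, we have $\mathbb P_\theta\{X\in E_n\}=v+O(1/k)+o(1)$, and on this event $p_\infty=\alpha'+O(1/k)+o_P(1)$.

In both cases, $\theta_0$ has a neighborhood on which
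$$\liminf_n\mathbb P_\theta\{p_\infty\le(\alpha+\alpha')/2\}\ge L_{e(\theta)}(\alpha')-\epsilon.$$
Choose finitely many disjoint open cubes, each inside such a neighborhood, with total $\nu$-mass at least $1-\epsilon$. Define a single statistic by using the one attached to the cube containing $\hat\theta_n$, and using 0 if there is no such cube.

When $\theta$ lies in a cube, so do $\hat\theta_n$ and $\hat\theta_n'$, with probability tending to 1. The p-value therefore changes by $o_P(1)$. Fatou's lemma gives
$$\liminf_n\mathrm{Err}_{n,\infty}(\alpha)\ge\int L_{e(\theta)}(\alpha')\,\nu(d\theta)-2\epsilon.$$
Letting $\epsilon\to0$ and $\alpha'\to\alpha$ proves (b), and completes (c). ∎

## 5 Discussion

In regular models, the factor of 2 does not rely on having the right posterior. It holds exactly when the sampler is centered efficiently, and any loss of efficiency appears in the exponent of $\alpha$.

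**Relation to factor-of-2 guarantees.** The bounds of Meng (1994) and Barber and Ramdas (2026) apply to every statistic, but need an exact forward–backward sampler. Barber and Ramdas point to bootstrap-type samplers as an open direction, and propose a total variation comparison. Theorem 2 applies when that distance does not vanish.

Rubin-Delanchy and Lawson (2014) attain $2\alpha$ using discrepancies that depend on the parameter, and ask whether statistics of the data alone behave differently. By Theorem 2(b), such statistics approach $2\alpha$ in every model satisfying our assumptions.

**Relation to asymptotic theory for plug-in p-values.** The closest asymptotic work is that of Robins, van der Vaart and Ventura (2000). They derive the limiting laws of plug-in, posterior predictive and related p-values for asymptotically normal statistics.

Such statistics already exhibit the exponent $e$. In the Gaussian limit, with $e<1$ and $b$ attaining (4), the statistic $b^\top(Z-W/\sigma^2)$ has Type-I error $\Phi(\sqrt e\,\Phi^{-1}(\alpha))$. The new contributions here are the upper bound over all statistics and the larger curve $L_e$.

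Loh (1985) and Leeb and Pötscher (2012) show that plug-in tests can exceed their level. Barber and Janson (2022) restore asymptotic validity for every statistic by changing the sampler.

**Origins of the arguments.** The exchange of $S$ and $S'$ is a weighted form of the tournament argument behind the jackknife+ (Barber et al., 2021). Viewing the bootstrap as a randomly shifted limit experiment follows Beran (1997). The contrast $\hat\theta_n-\tilde\theta_n$ in the lower bound is that of Hausman (1978). Borell's theorem is what makes the bounds free of the dimension.

**Limitations.** For $1/2<e<1$ and a fixed level, our upper and lower bounds differ by a factor of $3/2$. We do not know whether $L_e$ is the exact worst case in this range. Theorem 2 is asymptotic with $d$ fixed, and gives no rate in $n$. Like the guarantee it extends, it controls an average over $\theta$, so it does not bound the error at every individual parameter value.

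## A Additional proofs

### A.1 Proof of Lemma 6

Put
$$Z_n=n^{-1/2}\textstyle\sum_iJ^{-1}\dot\ell(\xi_i),\qquad W_n=\sqrt n(\hat\theta_n-\theta)-Z_n.$$
By (R2), $\psi-J^{-1}\dot\ell$ is uncorrelated with $\dot\ell$ and has covariance $\Sigma$. Hence, under $P_\theta^n$, the pair $(Z_n,W_n)$ converges in law to $\mathcal N(0,J^{-1})\otimes\mathcal N(0,\Sigma)$.

By Skorokhod's representation and conditioning, we can couple $X\sim P_\theta^n$ with a pair $(Z,W)$ having exactly this law, so that $(Z_n,W_n)-(Z,W)=o_P(1)$. Call the joint law $\tilde P_0$, and define
$$\frac{d\tilde P_h}{d\tilde P_0}=\tilde D_h=\exp\big(h^\top JZ-\tfrac12h^\top Jh\big).$$
This gives (i). For bounded $h$, the densities $\tilde D_h$ are bounded in $L^2(\tilde P_0)$. So convergence in probability under $\tilde P_0$ transfers to $\tilde P_h$, uniformly on bounded sets.

Let $D_h$ be the likelihood ratio of $P^n_{\theta+h/\sqrt n}$ to $P_\theta^n$. Differentiability in quadratic mean implies that
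$$\log D_{h_n}=h^\top JZ_n-\tfrac12h^\top Jh+o_P(1)$$
whenever $h_n\to h$ (van der Vaart, 1998, Theorem 7.2). The distance in (ii) is at most $\mathbb E_{\tilde P_0}(\tilde D_{h_n}-D_{h_n})_+$, which tends to 0 by uniform integrability. Since $h_n\to h$ was arbitrary, (ii) follows.

The expansions in (iii) follow from (R1) and the coupling. Let $\pi_n$ be the conditional law of $\sqrt n(\theta'-\theta)$ given $X$. By (R3), its bounded Lipschitz distance from $\mathcal N(Z+W,\Lambda)$ is $o_P(1)$. In particular, $\pi_n$ is tight in probability, so (ii) shows that $P(\cdot\mid X)$ is within $o_P(1)$ of $\int\tilde P^X_{h'}\,\pi_n(dh')$ in total variation.

By (i), the functions $h'\mapsto\tilde P^X_{h'}(E)$ are Lipschitz, uniformly in $n$ and $E$. We may therefore replace $\pi_n$ by $\mathcal N(Z+W,\Lambda)$ at a further cost of $o_P(1)$. ∎

### A.2 Proof of Lemma 7

Put $\gamma=1-r\in(0,1)$, so that $\kappa=2/(1+\gamma)$. Write $v=\Phi(-u)$, where $u\to\infty$. We use the fact that $(\log\Phi)'(-y)\sim y$ as $y\to\infty$. It shows that $\delta=\Phi^{-1}(xv)+u$ satisfies $u\delta\to\log x$, uniformly for $x$ in compact subsets of $(0,\infty)$.

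Let $\mathbb P^*$ denote conditioning on $\{\eta_1\le-u,\ \eta_2\le-u\}$. By (9), this reweights the law of $(\zeta,\zeta')$ by $\min(\Xi_v,\Xi_v')/(2\alpha)$.

The corner of this quadrant is the unique minimizer of the Gaussian quadratic form over it. Hence $(\eta_1,\eta_2)/u\to(-1,-1)$ in $\mathbb P^*$-probability. The residual of $\zeta'$ after regression on $(\eta_1,\eta_2)$ is unaffected by the conditioning, so $\zeta'/u\to\sqrt r/(1+\gamma)$. Therefore
$$\Delta=\frac{-u+\sqrt r\,\zeta'}{\sqrt\gamma}\quad\text{satisfies}\quad\frac\Delta u\to-\kappa\sqrt\gamma.$$
It follows that
$$\frac{\Xi'_{xv}}{\Xi'_v}=\frac{\Phi(\Delta+\delta/\sqrt\gamma)}{\Phi(\Delta)}\to x^\kappa$$
in $\mathbb P^*$-probability, uniformly in $x$. By bounded convergence,
$$\mathbb E\min(\Xi'_{xv},x^\kappa\Xi_v)\ge2\alpha\,\mathbb E^*\min\big(\Xi'_{xv}/\Xi'_v,\ x^\kappa\big)=(2-o(1))\,\alpha x^\kappa.$$
Subtracting $\alpha x^\kappa$ completes the proof. ∎
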